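\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydefinition}{Definition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}

\title{Online Scheduling with Calibrations:\\ Sharp Bounds in the Activation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit jobs with deadlines arrive online and must be processed on calibrated machines, of which there is an unlimited supply. A calibration takes $\lambda$ time steps and then remains valid for $T$ time steps. The goal is to meet every deadline with as few calibrations as possible. Chen and Zhang gave a $(3(e+1)\lambda+3e+7)$-competitive algorithm and a lower bound of $\max\{e,\lambda\}$. Sun, Yang and Zhang reduced the upper bound to $6(\lambda+1)$.

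We give a deterministic polynomial-time algorithm whose competitive ratio is at most $\max\{5,\lambda+3\}$ for all $\lambda\ge0$, and at most $\lambda+1+\frac1{\lambda-9}$ for $\lambda\ge25$. When $T\ge\lambda+2$, we show that even a randomized algorithm has ratio at least $\lambda+1+\frac1{\lambda+3}$. Thus the optimal ratio for $T\ge\lambda+2$ is $\lambda+1+1/\lambda+\mathcal{O}(1/\lambda^2)$ as $\lambda\to\infty$. For $T\le\lambda+1$ it is exactly $T$.
\end{abstract}

\section{Introduction}

An online scheduler often has to pay for a resource some time before it can use it. A test instrument must be calibrated, and a rented server must be booted. If jobs have hard deadlines, this delay is costly: an offline scheduler can have one machine ready when a group of urgent jobs arrives, whereas an online scheduler may need a separate machine for each of them.

Scheduling with calibrations, due to Bender et al.~\cite{BBLMP}, is a natural setting in which to measure this cost. We consider the online version formulated by Chen and Zhang~\cite{CZ}. A calibration needs an activation time of $\lambda$ steps, after which the machine can work for $T$ steps. Jobs have unit processing times and become known at their release times. Any number of machines may be used, all deadlines must be met, and the cost is the number of calibrations.

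An algorithm is \textbf{\textit{$c$-competitive}} if its cost on every instance is at most $c\cdot OPT+c_0$, where $OPT$ is the offline optimum and $c_0$ does not depend on the jobs. A randomized algorithm must always be feasible, and we measure its expected cost against an oblivious adversary. Our upper bounds hold with $c_0=0$, and our lower bounds allow any $c_0$.

The main theorem of \cite{CZ} gives the ratio $3(e+1)\lambda+3e+7$, and Sun, Yang and Zhang~\cite{SYZ} improved it to $6(\lambda+1)$. The lower bound in \cite{CZ} is $\max\{e,\lambda\}$. These results show that the optimal ratio grows linearly in $\lambda$, but leave its slope anywhere between $1$ and $6$.

\subsection{Our Contributions}

We show that the slope is $1$, and we also determine the next two terms. For all $\lambda\ge0$ and $T\ge1$, we give a deterministic polynomial-time algorithm for unit jobs with competitive ratio at most
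\begin{equation}\label{eq:ratio}
c_\lambda=
\begin{cases}
5, & 0\le\lambda\le2,\\
\lambda+3, & 3\le\lambda\le7,\\
\lambda+2, & 8\le\lambda\le24,\\
\lambda+1+\dfrac1{\lambda-9}, & \lambda\ge25.
\end{cases}
\end{equation}

For $T\ge\lambda+2$ we prove a lower bound of $\lambda+1+\frac1{\lambda+3}$, which also holds for randomized algorithms. In this range of $T$, the optimal deterministic and randomized ratios are therefore both
\[
\lambda+1+\frac1\lambda+\mathcal{O}\Big(\frac1{\lambda^2}\Big)\qquad(\lambda\to\infty),
\]
uniformly in $T$. The remaining range $T\le\lambda+1$ is easy, and there the optimal ratio is $T$. Our subject is the dependence on $\lambda$. We do not claim that the bounds for small $\lambda$, including $\lambda=0$, are tight.

\subsection{Related Work}

For the offline problem with unit jobs, Bender et al.~\cite{BBLMP} showed that calibrating lazily is optimal on one machine and yields a $2$-approximation on several machines. Chen et al.~\cite{CLLW} later obtained a PTAS. Fineman and Sheridan~\cite{FS} treated general processing times, and Angel et al.~\cite{ABCZ} introduced the activation time. An online variant with a flow time objective in place of deadlines was studied by Chau et al.~\cite{CLMW}.

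The case $\lambda=0$ is the rent minimization problem of Saha~\cite{Saha}, restricted to unit jobs. If in addition $T=\infty$, it becomes online machine minimization, for which the optimal deterministic ratio is $e$~\cite{BKP,DMPY}. M\"acker et al.~\cite{MMMR} considered setup times in a different cloud rental model, with two types of machines.

The closest works are \cite{CZ} and \cite{SYZ}. Both deal with the activation time through a reduction to $\lambda=0$ (applied to short-window jobs in \cite{CZ}). The reduction multiplies the ratio by $\lambda+1$, so the bound it gives cannot have slope below $e$. We analyze the activation time directly. Table~\ref{tab:results} compares the results.

\begin{table}[htbp]
\centering
\caption{Competitive ratios for unit jobs. Lower bounds are for sufficiently large $T$; for ours, $T\ge\lambda+2$ is enough.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
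\toprule
Upper bound & Lower bound & Paper\\
\midrule
$3(e+1)\lambda+3e+7$ & $\max\{e,\lambda\}$, deterministic & Chen and Zhang~\cite{CZ}\\
$6(\lambda+1)$ & & Sun et al.~\cite{SYZ}\\
$\max\{5,\lambda+3\}$ & $\lambda+1+\frac1{\lambda+3}$, randomized & This paper\\[2pt]
$\lambda+1+\frac1{\lambda-9}$ for $\lambda\ge25$ & & This paper\\
\bottomrule
\end{tabular}
\end{table}

We build on several earlier ideas. Following a monotone offline estimate, and buying a fixed batch whenever it grows, is the approach of \cite{DMPY} as extended in \cite{SYZ}. Batches with an earlier and a later part appear in both \cite{CZ} and \cite{SYZ}. Like Sun et al., we verify Hall's condition by cutting an interval into pieces and charging the pieces to batches. The lazy rule behind our estimate is in the spirit of \cite{BBLMP}, and the randomly shifted geometric sequence that we use is standard in online bidding~\cite{CKNY}. The new ingredients are the estimates themselves, which also determine when the later part of a batch is bought, and a choice of pieces under which $\lambda$ is essentially paid only once per batch.

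\subsection{Overview}

Section~\ref{sec:prelim} sets up the model, proves a lemma on bidding, and gives the lower bound. Section~\ref{sec:short} presents an algorithm with ratio $\lambda+\mathcal{O}(1)$, which we use for short activation times. Section~\ref{sec:long} refines it for long activation times. Section~\ref{sec:integrated} assembles the main theorem, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}

The integers $\lambda\ge0$ and $T\ge1$ are known in advance. The input is a finite set $\J$ of unit jobs. Job $j$ has an integer release time $r_j\ge0$ and an integer deadline $d_j$. It must be assigned a slot $[t,t+1)\subseteq[r_j,d_j)$, with $t$ an integer. As in \cite{CZ,SYZ}, we assume that $d_j-r_j\ge\lambda+1$.

A calibration started at an integer time $\tau$ can process one job in each slot of $[\tau+\lambda,\tau+\lambda+T)$. At each time $\tau$, the online algorithm first sees the jobs released at $\tau$. It may then start any number of calibrations and assign jobs to the slot $[\tau,\tau+1)$.

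\subsection{Notations and Definitions}

We say that a calibration started at time $\tau$ \textbf{\textit{opens}} at time $\tau+\lambda$. The decision to open a calibration at time $t$ can depend only on
\[
\J_t=\{j\in\J: r_j\le t-\lambda\}.
\]
All time intervals $[a,b)$ have integer endpoints $a<b$. For a job set $\J'$, let $N_{\J'}(a,b)$ be the number of jobs $j\in\J'$ with $[r_j,d_j)\subseteq[a,b)$. A calibration opening at $s$ provides
\[
\ell_s(a,b)=\big|[s,s+T)\cap[a,b)\big|
\]
slots in $[a,b)$. We write $z^+=\max\{z,0\}$. For a finite multiset $X$ of numbers, $X(y)$ denotes the number of its elements that are at most $y$.

\subsection{Description of the Solution}

The \textbf{\textit{Earliest Deadline First (EDF)}} rule fills the available slots at each time with the pending jobs of smallest deadline. It can be run online. The following standard fact combines the optimality of EDF with Hall's theorem.

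\begin{lem}[{\cite{BBLMP}; \cite[Lemmas 3 and 4 of the arXiv version]{SYZ}}]\label{lem:hall}
Let $X$ be a multiset of opening times. A feasible schedule of $\J$ on these calibrations exists if and only if
$N_\J(r,d)\le\sum_{s\in X}\ell_s(r,d)$
for every interval $[r,d)$. If one exists, EDF finds one.
\end{lem}

Our algorithms assign jobs by EDF, so we only describe their calibrations.

\subsection{Preliminary on Online Bidding}

The random sequences below are used only in the analysis.

\begin{mydefinition}[Bidding Sequence]
A bidding sequence is a random infinite sequence of integers $\lambda=h_0<h_1<h_2<\cdots$. Its bids are $h_1,h_2,\dots$. For an integer $V>\lambda$, let
\[
F(V)=\E\sum_{k\ge1:\,h_k<V}h_k,\qquad C(V)=\E\sum_{k\ge1:\,h_{k-1}<V}h_k .
\]
\end{mydefinition}

Thus $F(V)$ accounts for the bids below $V$, and $C(V)$ also includes the first bid that reaches $V$. Put $\mu_\kappa=\kappa(e^{1/\kappa}-1)$, so that
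\[
\mu_1<1.719,\qquad\mu_2<1.298,\qquad\mu_3<1.187.
\]

\begin{lem}\label{lem:bid}
Let $\kappa\ge1$ and $B\ge\max\{\kappa,\lambda+1\}$ be integers. Take a random increasing list of at most $\kappa$ integers strictly between $\lambda$ and $B$, called the prefix, and let $S$ be its expected sum. The prefix can be extended to a bidding sequence such that
\begin{enumerate}
\item[(a)] $F(V)\le\kappa V$ for all $V>\lambda$;
\item[(b)] $C(V)\le S+\mu_\kappa B-\frac38+(\kappa+\mu_\kappa)(V-B)$ for all $V\ge B$;
\item[(c)] the first bid after the prefix is at least $B$, is independent of the prefix, and has expectation at most $\mu_\kappa B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $U$ be uniform on $[0,1)$ and independent of the prefix. Put $\xi_i=Be^{(i+U)/\kappa}$ for $i\ge0$, and append the distinct values among the $\lfloor\xi_i\rfloor$. For an integer $V\ge B$, we have $\lfloor\xi_i\rfloor<V$ exactly when $\xi_i<V$, and
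\begin{equation}\label{eq:tail}
\E\sum_{i:\,\xi_i<V}\xi_i=\int_0^{\kappa\ln(V/B)}Be^{z/\kappa}\,dz=\kappa(V-B).
\end{equation}
The prefix has sum at most $\kappa B$, so (a) holds for $V\ge B$. For $V<B$ it holds because at most $\kappa$ bids lie below $V$.

Let $V\ge B$, and let $\xi$ be the first $\xi_i$ that is at least $V$. It is distributed as $Ve^{U/\kappa}$, so $\E\xi=\mu_\kappa V$. Taking $V=B$ gives (c). On $[V,\infty)$, the function $\phi(z)=\Pr[\xi\ge z]=(1-\kappa\ln(z/V))^+$ is convex. Since $V\ge\kappa$, it satisfies $\phi(z)\ge1-(z-V)$. Hence
\[
\E\lfloor\xi\rfloor=V+\sum_{n>V}\phi(n)\le V+\int_{V+1/2}^\infty\phi(z)\,dz
=\E\xi-\int_V^{V+1/2}\phi(z)\,dz\le\mu_\kappa V-\frac38 .
\]
Adding $S$ and \eqref{eq:tail} gives (b).
\end{proof}

\subsection{Lower Bound}

The lower bound of $\lambda$ in \cite{CZ} uses one burst of urgent jobs. We scale the burst up and put a smaller one just before it.

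\begin{lem}\label{lem:lower}
Suppose a deterministic or randomized algorithm is $c$-competitive for given $\lambda$ and $T$. If $T\le\lambda+1$, then $c\ge T$. If $T\ge\lambda+2$, then $c\ge\lambda+1+\frac1{\lambda+3}$.
\end{lem}

\begin{proof}
Our instances have an integer parameter $n\ge1$ and release no job before time $\lambda$. The expected number of calibrations started before time $\lambda$ is therefore independent of $n$, and it is finite because the algorithm is competitive. In expectation these calibrations process $\mathcal{O}(1)$ jobs as $n\to\infty$.

Let $T\le\lambda+1$. At time $\lambda$, release $Tn$ jobs with deadline $2\lambda+1$. Offline, $n$ calibrations started at time $0$ suffice. A calibration started at time $\lambda$ or later processes at most one of the jobs. Thus $Tn\le cn+\mathcal{O}(1)$, and $c\ge T$.

Let $T\ge\lambda+2$. The first instance has $(\lambda+2)n$ jobs released at time $\lambda$. The second has these jobs and $(\lambda+1)(\lambda+2)n$ more, released at time $\lambda+1$. All deadlines are $2\lambda+2$. Using calibrations started at time $0$, the optima are at most $n$ and $(\lambda+2)n$, respectively.

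Run the algorithm on the second instance. Let $A_1$ be the number of calibrations it starts at time $\lambda$, and $A_2$ the total number it starts. The two instances agree through time $\lambda$, so $\E A_1\le cn+\mathcal{O}(1)$. Also $\E A_2\le c(\lambda+2)n+\mathcal{O}(1)$. A calibration started at time $\lambda$ has two slots before the deadline, and a later one has at most one. All $(\lambda+2)^2n$ jobs are processed, so
\[
(\lambda+2)^2n\le\E A_1+\E A_2+\mathcal{O}(1)\le c(\lambda+3)n+\mathcal{O}(1).
\]
Letting $n\to\infty$ gives $c\ge(\lambda+2)^2/(\lambda+3)=\lambda+1+\frac1{\lambda+3}$.
\end{proof}

\section{Algorithm for Short Activation Times}\label{sec:short}

The algorithm of this section is valid for all $\lambda\ge0$ and $T\ge1$. It follows a relaxation of the offline problem in which calibrations are replaced by \emph{marks}. Among marks that precede the end of an interval, a later mark is always at least as useful to that interval as an earlier one. This makes a greedy solution of the relaxation optimal, and also monotone in the job set.

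\subsection{The Short Activation Case Algorithm}

\begin{mydefinition}[Credit and Cover]
The credit of a mark at an integer position $x$ for the interval $[a,b)$ is
\[
g_x(a,b)=
\begin{cases}
\min\{T,\ b-a,\ (x+T-a)^+\}, & x<b,\\
0, & x\ge b.
\end{cases}
\]
A finite multiset $X$ of marks covers a job set $\J'$ if $N_{\J'}(a,b)\le\sum_{x\in X}g_x(a,b)$ for every interval $[a,b)$.
\end{mydefinition}

The \textbf{\textit{lazy cover}} of $\J'$ is constructed as follows. Scan the integers $b$ in increasing order. At step $b$, add the least number of marks at position $b-1$ for which the covering inequality holds on all intervals ending at $b$. Such a number exists because each new mark has positive credit for all these intervals. Credits do not decrease when an interval is enlarged. Hence marks are added only when $b$ is a deadline, and only intervals beginning at release times need to be checked.

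Let $x_i(t)$ be the $i$-th smallest mark in the lazy cover of $\J_t$, with $x_i(t)=\infty$ if there are fewer than $i$ marks. Let $m$ be the size of the lazy cover of $\J$.

\begin{lem}\label{lem:lazy}
If $M$ is the lazy cover of $\J'$ and $X$ is any cover of $\J'$, then $M(y)\le X(y)$ for all $y$. Consequently, $m\le OPT$, and each $x_i(t)$ is nonincreasing in $t$.
\end{lem}

\begin{proof}
We use induction on the integer $y$, starting where $M(y)=0$. Assume the inequality holds below $y$. Let $Y$ consist of the marks of $M$ below $y$ together with $X(y)-M(y-1)\ge0$ marks at $y$. Then $Y(y)=X(y)$, and $Y(y')\le X(y')$ for $y'<y$. So for every $i\le X(y)$, the $i$-th smallest mark of $Y$ lies between that of $X$ and $y$. The credit $g_x(a,y+1)$ is nondecreasing in $x$ for $x\le y$. Thus $Y$ satisfies the covering inequality on all intervals ending at $y+1$, and the lazy rule gives $M(y)\le Y(y)=X(y)$.

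Since $\ell_s(a,b)\le g_s(a,b)$, the opening times of an optimal solution cover $\J$. Hence $m\le OPT$. The lazy cover of $\J_{t+1}$ also covers $\J_t$, which gives $x_i(t+1)\le x_i(t)$.
\end{proof}

Algorithm~\ref{alg:short} has integer parameters $p\ge q\ge2$. For each mark it opens $p$ calibrations when the mark comes within distance less than $T$, and $q$ more when the mark is reached.

\begin{algorithm}[htbp]
\caption{Algorithm for Short Activation Times}\label{alg:short}
\begin{algorithmic}[1]
\FOR{each time step $\tau$}
\STATE Set $t\gets\tau+\lambda$ and compute the lazy cover $x_1(t)\le x_2(t)\le\cdots$ of $\J_t$
\STATE For each $i$ such that $x_i(t)<t+T$ holds for the first time, start $p$ calibrations
\STATE For each $i$ such that $x_i(t)\le t$ holds for the first time, start $q$ calibrations
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Short Activation Case Analysis}\label{sec:shortanalysis}

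By Lemma~\ref{lem:lazy}, only the indices $1,\dots,m$ occur, so the cost is $(p+q)m\le(p+q)OPT$. The two groups of calibrations for index $i$ open at
\[
u_i=\min\{t:x_i(t)<t+T\}\qquad\text{and}\qquad v_i=\min\{t:x_i(t)\le t\}.
\]
Since $x_i(u_i+T)\le x_i(u_i)<u_i+T$, we have $u_i\le v_i\le u_i+T$. To prove feasibility, we first bound the credit of a mark in terms of these two times.

\begin{lem}\label{lem:credit}
Let $d-T\le t<d$ and $a<d$. If $g_{x_i(t)}(a,d)>0$, then $u_i\le t$, $v_i<d$, and $g_{x_i(t)}(a,d)\le g_{v_i}(a,d)$.
\end{lem}

\begin{proof}
We have $x_i(t)<d\le t+T$, so $u_i\le t$. Also $x_i(d-1)\le x_i(t)\le d-1$, so $v_i<d$. If $v_i+T\ge d$, then $g_{v_i}(a,d)=\min\{T,d-a\}$, which is the largest possible credit. Otherwise $v_i<t$, so $x_i(t)\le x_i(v_i)\le v_i<d$, and the claim follows from the monotonicity of credits in the position.
\end{proof}

Fix an interval $[r,d)$ with $d-r>\lambda$; shorter intervals contain no job window. We will use the following construction when $T>\lambda$. (The case $T\le\lambda$ is handled separately in Section~\ref{sec:integrated}, and the guarantees of this section are stated for $T>\lambda$.) Put $H=\min\{T,d-r\}>\lambda$. Given a bidding sequence, let $K$ be the first index with $h_K\ge H$. For $1\le k\le K$ define
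\[
t_k=d+\lambda-1-h_{k-1},\qquad
a_k=\begin{cases}d-h_k,&k<K,\\ r,&k=K.\end{cases}
\]
Then
\begin{equation}\label{eq:pieces}
d-1=t_1>t_2>\dots>t_K\ge d-T\qquad\text{and}\qquad\min\{T,d-a_k\}\le h_k .
\end{equation}
For a job $j$ with $[r_j,d_j)\subseteq[r,d)$, take the largest $k\le K$ with $h_{k-1}<d-r_j$. It exists because $d-r_j>\lambda$, and it satisfies $a_k\le r_j\le t_k-\lambda$. Therefore, for every outcome of the bids,
\begin{equation}\label{eq:split}
N_\J(r,d)\le\sum_{k=1}^K N_{\J_{t_k}}(a_k,d).
\end{equation}

We abbreviate $\ell_s=\ell_s(r,d)$. The next lemma, which is used again in Section~\ref{sec:long}, gives one estimate for recent batches and another for old ones. The second estimate does not involve $\lambda$, and this is why $q$ can be a constant.

\begin{lem}\label{lem:charge}
Let $u\le v\le u+T$ be integers with $v<d$.
\begin{enumerate}
\item[(a)] If $u\ge d-H$, then $\ell_u=d-u$, $\ell_v=d-v$, and
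\[
\E\sum_{k\le K:\,t_k\ge u}\min\{T,d-a_k\}\le C(\lambda+d-u).
\]
\item[(b)] If $u<d-H$ and $F(H)\le\kappa H$, then
\[
\E\sum_{k\le K}g_v(a_k,d)\le(\kappa+1)(\ell_u+\ell_v).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $r\le u\le v<d\le u+T$, which gives $\ell_u$ and $\ell_v$. The condition $t_k\ge u$ is equivalent to $h_{k-1}<\lambda+d-u$, so the inequality follows from \eqref{eq:pieces}.

(b) Let $z=(d-v-T)^+$. For $1\le h\le H$ we have
\[
g_v(d-h,d)=(h-z)^+\le\frac hH(H-z)^+=\frac hH\,g_v(d-H,d)\le\frac hH\,g_v(r,d).
\]
Apply this with $h=h_k$ for each $k<K$, and add the term $k=K$. The expected sum is at most $(F(H)/H+1)\,g_v(r,d)\le(\kappa+1)g_v(r,d)$. Since $[u,u+T)\cup[v,v+T)=[u,v+T)$,
\begin{align*}
\ell_u+\ell_v&\ge\big(\min\{v+T-u,\ d-u,\ d-r,\ v+T-r\}\big)^+\\
&\ge\big(\min\{H,\ v+T-r\}\big)^+=g_v(r,d).\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:feasible}
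Let $T>\lambda$. Suppose some bidding sequence satisfies $F(V)\le(q-1)V$ for all integers $V>\lambda$, and $C(\lambda+w)\le pw+q$ for all integers $w\ge1$. Then Algorithm~\ref{alg:short} meets all deadlines.
\end{lem}

\begin{proof}
Fix $[r,d)$ as above, and define the charge of index $i$ as
\[
\chi_i=\E\sum_{k\le K}g_{x_i(t_k)}(a_k,d).
\]
Apply the covering inequality for $\J_{t_k}$ to each term of \eqref{eq:split} and take expectations. This gives $N_\J(r,d)\le\sum_{i\le m}\chi_i$. Index $i$ supplies $p\ell_{u_i}+q\ell_{v_i}$ slots in $[r,d)$. By Lemma~\ref{lem:hall}, it suffices to show that its supply is at least $\chi_i$. By \eqref{eq:pieces}, Lemma~\ref{lem:credit} applies to every term of $\chi_i$. In particular $\chi_i=0$ if $v_i\ge d$, so assume $v_i<d$.

\textbf{Case 1}: $u_i\ge d-H$. Put $w=d-u_i$. Only terms with $t_k\ge u_i$ can be nonzero, so Lemma~\ref{lem:charge}(a) gives
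$\chi_i\le C(\lambda+w)\le pw+q\le p\ell_{u_i}+q\ell_{v_i}$.

\textbf{Case 2}: $u_i<d-H$. Lemmas~\ref{lem:credit} and~\ref{lem:charge}(b) give $\chi_i\le q(\ell_{u_i}+\ell_{v_i})$. This is enough because $p\ge q$.
\end{proof}

\begin{thm}\label{thm:short}
Let $T>\lambda$. With suitable $p$ and $q$, Algorithm~\ref{alg:short} is $5$-competitive for $\lambda\le2$, $(\lambda+3)$-competitive for $\lambda\ge3$, and $(\lambda+2)$-competitive for $\lambda\ge8$.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:bid} with $\kappa=q-1$ and the following choices.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Range & $p$ & $q$ & Prefix & $B$\\
\midrule
$\lambda\le2$ & $3$ & $2$ & empty & $\lambda+1$\\
$\lambda\ge3$ & $\lambda+1$ & $2$ & $(\lambda+3)$ & $\lambda+4$\\
$\lambda\ge8$ & $\lambda-1$ & $3$ & $(\lambda+2)$ & $\lambda+3$\\
\bottomrule
\end{tabular}
\end{center}
The condition on $F$ in Lemma~\ref{lem:feasible} is Lemma~\ref{lem:bid}(a). If $\lambda<V<B$, we are in one of the last two rows, and $C(V)=h_1=p+q$. In every row $p\ge\kappa+\mu_\kappa$. So by Lemma~\ref{lem:bid}(b), the condition on $C$ holds for all $V\ge B$ provided that $S+\mu_\kappa B-\frac38\le p(B-\lambda)+q$. For the three rows, this reads
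\[
\mu_1(\lambda+1)-\tfrac38\le5,\qquad
\mu_1(\lambda+4)-\tfrac38\le3(\lambda+1),\qquad
\mu_2(\lambda+3)-\tfrac38\le2(\lambda-1).
\]
The tightest cases are $\lambda=2$, $3$ and $8$. There the left sides are below $4.79$, $11.66$ and $13.91$, and the right sides are $5$, $12$ and $14$. Hence the algorithm is feasible, and its cost is at most $(p+q)OPT$.
\end{proof}

\section{Algorithm for Long Activation Times}\label{sec:long}

Throughout this section, $\lambda\ge25$ and $T\ge\lambda+2$. To approach the bound of Lemma~\ref{lem:lower}, an algorithm must spend nearly its whole budget on the first burst, two slots before the deadline. Algorithm~\ref{alg:short} still holds back $q$ calibrations per mark at that moment. We would like to open them one step earlier, but then they also expire one step earlier. We account for this by allowing two kinds of marks. A mark at an integer position gives up the credit for its last slot. A mark at a half-integer position keeps that credit, but is worth only one job to the intervals that end immediately after it.

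\subsection{The Long Activation Case Algorithm}

\begin{mydefinition}[Refined Credit and Refined Cover]
For $x\in\frac12\mathbb{Z}$, let
\[
\hat g_x(a,b)=
\begin{cases}
\min\{T,\ b-a,\ 2(x+T-1-a)^+\}, & x\le b-1,\\
1, & x=b-\frac12,\\
0, & x\ge b.
\end{cases}
\]
A refined cover of $\J'$ is a finite multiset $X$ of elements of $\frac12\mathbb{Z}$, in which each non-integer occurs at most once, such that $N_{\J'}(a,b)\le\sum_{x\in X}\hat g_x(a,b)$ for every interval $[a,b)$.
\end{mydefinition}

Intervals still have integer endpoints. As before, a credit is at most $\min\{T,b-a\}$, does not decrease when the interval is enlarged, and is nondecreasing in $x$ for $x\le b-1$.

\begin{lem}\label{lem:relax}
The job set $\J$ has a refined cover with $OPT$ marks.
\end{lem}

\begin{proof}
Take an optimal solution. For each $s$, divide the calibrations opening at $s$ into pairs, with at most one left over. Replace each pair by a mark at $s$ and a mark at $s+1$. Replace the leftover calibration by a mark at $s+\frac12$. Every interval $[a,b)$ that contains a job window has $b-a\ge2$. So it suffices to show, for $b-a\ge2$, that
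\[
\hat g_{s+1/2}(a,b)\ge\ell_s(a,b)\qquad\text{and}\qquad
\hat g_s(a,b)+\hat g_{s+1}(a,b)\ge2\ell_s(a,b).
\]
Put $z=s+T-a$. We may assume $b\ge s+1$ and $z\ge1$, since otherwise $\ell_s(a,b)=0$.

If $b=s+1$, then $\ell_s(a,b)=1=\hat g_{s+1/2}(a,b)$, and $\hat g_s(a,b)=\min\{T,b-a\}\ge2$. Both inequalities hold.

Let $b\ge s+2$. The marks at $s$, $s+\frac12$ and $s+1$ have credits $\min\{T,b-a,y\}$ with $y=2z-2$, $2z-1$ and $2z$, respectively. Also $\ell_s(a,b)\le\min\{T,b-a,z\}$. This proves the first inequality, and the second one for $z\ge2$. If $z=1$, then $\ell_s(a,b)\le1$ and the mark at $s+1$ has credit $2$.
\end{proof}

The \textbf{\textit{lazy refined cover}} of $\J'$ is again built by scanning the integers $b$ in increasing order. At step $b$, add $n$ marks at $b-1$ and $\varepsilon\in\{0,1\}$ marks at $b-\frac12$, where $(n,\varepsilon)$ is the first pair in the list
\[
(0,0),\ (0,1),\ (1,0),\ (1,1),\ (2,0),\ \dots
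\]
for which the covering inequality holds on all intervals ending at $b$. Such a pair exists because a mark at $b-1$ has positive credit for these intervals. Once more, only deadlines and release times need to be examined.

In the rest of this section, $x_i(t)$ is the $i$-th smallest mark of the lazy refined cover of $\J_t$ (or $\infty$), and $m$ is the size of the lazy refined cover of $\J$.

\begin{lem}\label{lem:lazy2}
If $M$ is the lazy refined cover of $\J'$ and $X$ is any refined cover of $\J'$, then $M(y)\le X(y)$ for all $y$. Consequently, $m\le OPT$, and each $x_i(t)$ is nonincreasing in $t$.
\end{lem}

\begin{proof}
Assume inductively that the inequality holds for $y\le b-\frac32$. Let $n=X(b-1)-M(b-\frac32)\ge0$, and let $\varepsilon$ be the multiplicity of $b-\frac12$ in $X$. Suppose we chose $(n,\varepsilon)$ at step $b$. We would then have as many marks at positions at most $b-1$ as $X$ has, and in sorted order each would be no earlier than its counterpart in $X$. The marks at $b-\frac12$ would agree. So this choice satisfies the covering inequality on all intervals ending at $b$.

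The pair $(n',\varepsilon')$ that is actually chosen is therefore no later in the list. This implies $n'\le n$ and $n'+\varepsilon'\le n+\varepsilon$, which are the required inequalities at $y=b-1$ and $y=b-\frac12$. The consequences follow as in Lemma~\ref{lem:lazy}, using Lemma~\ref{lem:relax}.
\end{proof}

Algorithm~\ref{alg:long} uses the parameters
\[
p=\lambda-7,\qquad q=8,\qquad \delta=\frac{\lambda+15}{(\lambda+2)(\lambda+4)}<\frac1{\lambda-9}.
\]
Each mark receives $p+q=\lambda+1$ calibrations, and a $\delta$ fraction of the marks receive one \emph{extra} calibration.

\begin{algorithm}[htbp]
\caption{Algorithm for Long Activation Times}\label{alg:long}
\begin{algorithmic}[1]
\FOR{each time step $\tau$}
\STATE Set $t\gets\tau+\lambda$ and compute the lazy refined cover $x_1(t)\le x_2(t)\le\cdots$ of $\J_t$
\STATE For each $i$ such that $x_i(t)<t+T$ holds for the first time, start $p$ calibrations
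\STATE For each $i$ such that $x_i(t)\le t+1$ holds for the first time, start $q$ calibrations and $\lfloor\delta i\rfloor-\lfloor\delta(i-1)\rfloor$ extra calibrations
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Long Activation Case Analysis}

The opening times for index $i\le m$ are now
\[
u_i=\min\{t:x_i(t)<t+T\}\qquad\text{and}\qquad v_i=\min\{t:x_i(t)\le t+1\}.
\]
Since $T\ge2$, we have $u_i\le v_i$, and $v_i\le u_i+T$ follows as before. Also $v_1\le v_2\le\dots\le v_m$, because the marks are sorted.

\begin{lem}\label{lem:credit2}
Let $d-T\le t<d$ and $a<d$. If $\hat g_{x_i(t)}(a,d)>0$, then $u_i\le t$, $v_i<d$, and $\hat g_{x_i(t)}(a,d)\le2g_{v_i}(a,d)$.
\end{lem}

\begin{proof}
From $x_i(d-1)\le x_i(t)<d\le t+T$ we get $u_i\le t$ and $v_i\le d-1$. If $v_i+T\ge d$, then $g_{v_i}(a,d)=\min\{T,d-a\}$ and we are done. Otherwise $v_i<d-T\le t$, so $x_i(t)\le v_i+1\le d-1$. In this case
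\[
\hat g_{x_i(t)}(a,d)\le\min\{T,\ d-a,\ 2(v_i+T-a)^+\}\le2g_{v_i}(a,d).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bid2}
There is a bidding sequence with $F(V)\le3V$ for all $V>\lambda$, and with
\[
C(\lambda+1)=p+q+\delta,\qquad C(\lambda+w)\le pw+2q+\delta\quad\text{for all integers }w\ge2.
\]
\end{lem}

\begin{proof}
Let $\beta=11/(\lambda+4)$. Then $\beta,\delta<\frac12$ and $\delta(\lambda+2)=1+\beta$. Apply Lemma~\ref{lem:bid} with $\kappa=3$, $B=\lambda+5$, and the prefix
\[
\begin{cases}
(\lambda+2,\ \lambda+4) & \text{with probability }\delta,\\
(\lambda+1,\ \lambda+3) & \text{with probability }\beta,\\
(\lambda+1,\ \lambda+2,\ \lambda+4) & \text{with probability }1-\delta-\beta.
\end{cases}
\]
The bound on $F$ is Lemma~\ref{lem:bid}(a). Grouping the bids by their predecessors gives
\begin{align*}
C(\lambda+1)&=\lambda+1+\delta=p+q+\delta,\\
C(\lambda+2)-C(\lambda+1)&=\beta(\lambda+3)+(1-\delta-\beta)(\lambda+2)=\lambda+1=p+q,\\
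C(\lambda+3)-C(\lambda+2)&=(1-\beta)(\lambda+4)=\lambda-7=p.
\end{align*}
This settles $w\le3$, and shows that the prefix has expected sum $S=C(\lambda+3)=3p+2q+\delta$. Since $\lambda\ge25$,
\[
\mu_3B\le1.187(\lambda+5)\le2(\lambda-7)=2p.
\]
The prefix ends at $\lambda+3$ with probability $\beta$, so Lemma~\ref{lem:bid}(c) gives $C(\lambda+4)\le S+2p\beta\le S+p$. For $w\ge5$, Lemma~\ref{lem:bid}(b) and $3+\mu_3\le p$ give $C(\lambda+w)\le S+2p+p(w-5)=pw+2q+\delta$.
\end{proof}

\begin{thm}\label{thm:long}
For $\lambda\ge25$ and $T\ge\lambda+2$, Algorithm~\ref{alg:long} meets all deadlines and uses at most $(\lambda+1+\delta)\,OPT$ calibrations.
\end{thm}

\begin{proof}
The cost is $(p+q)m+\lfloor\delta m\rfloor$, and $m\le OPT$ by Lemma~\ref{lem:lazy2}. It remains to verify the condition of Lemma~\ref{lem:hall}.

Fix $[r,d)$ with $d-r>\lambda$. Define $H$, $K$, $t_k$, $a_k$ and $\ell_s$ as in Section~\ref{sec:shortanalysis}, using the sequence of Lemma~\ref{lem:bid2}. Put
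\[
\chi_i=\E\sum_{k\le K}\hat g_{x_i(t_k)}(a_k,d),\qquad
\sigma_i=p\ell_{u_i}+q\ell_{v_i},\qquad
\mathcal{A}=\{i: d-T\le v_i<d\}.
\]
By \eqref{eq:split} and the covering inequalities, $N_\J(r,d)\le\sum_i\chi_i$. We claim that
\begin{equation}\label{eq:claim}
\chi_i\le\sigma_i+\delta\quad\text{for }i\in\mathcal{A},\qquad\qquad
\chi_i\le\sigma_i\quad\text{for }i\notin\mathcal{A}.
\end{equation}
By Lemma~\ref{lem:credit2}, we may assume $v_i<d$, and only terms with $t_k\ge u_i$ contribute to $\chi_i$. Put $w=d-u_i$.

\textbf{Case 1}: $u_i<d-H$. Lemma~\ref{lem:credit2} and Lemma~\ref{lem:charge}(b) with $\kappa=3$ give $\chi_i\le8(\ell_{u_i}+\ell_{v_i})\le\sigma_i$.

\textbf{Case 2}: $u_i\ge d-H$ and $v_i\le d-2$. Here $i\in\mathcal{A}$ and $w\ge2$. By Lemmas~\ref{lem:charge}(a) and~\ref{lem:bid2},
\[
\chi_i\le C(\lambda+w)\le pw+2q+\delta\le\sigma_i+\delta.
\]

\textbf{Case 3}: $u_i\ge d-H$ and $v_i=d-1$. Again $i\in\mathcal{A}$, and now $\sigma_i=pw+q$. The term $k=1$ is at most $h_1$. For $k\ge2$ we have $x_i(t_k)\ge x_i(d-2)>d-1$, by the definition of $v_i$, so the term is at most $1$. The times $t_k$ are distinct, so at most $w-1$ of them lie in $[u_i,d-2]$. Hence
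\[
\chi_i\le C(\lambda+1)+w-1=p+q+\delta+w-1\le\sigma_i+\delta.
\]

This proves \eqref{eq:claim}. Since $N_\J(r,d)$ and all $\sigma_i$ are integers, it follows that
\[
N_\J(r,d)\le\sum_i\sigma_i+\big\lfloor\delta|\mathcal{A}|\big\rfloor.
\]
The $v_i$ are sorted, so $\mathcal{A}$ consists of consecutive indices. The number of extra calibrations for these indices is a telescoping sum, and is at least $\lfloor\delta|\mathcal{A}|\rfloor$. Each of them provides the slot $[d-1,d)$, and none is counted in $\sum_i\sigma_i$. Thus the algorithm provides at least $N_\J(r,d)$ slots in $[r,d)$.
\end{proof}

\section{Integrated Algorithm}\label{sec:integrated}

The integrated algorithm selects a rule from $\lambda$ and $T$ before any job arrives. If $T\le\lambda+1$, it starts one calibration for each job at the job's release time. Otherwise it runs Algorithm~\ref{alg:short} when $\lambda\le24$, with the best applicable parameters from Theorem~\ref{thm:short}, and Algorithm~\ref{alg:long} when $\lambda\ge25$.

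\begin{thm}\label{thm:main}
For all integers $\lambda\ge0$ and $T\ge1$, there is a deterministic polynomial-time online algorithm for unit jobs that meets all deadlines with at most $c_\lambda\cdot OPT$ calibrations, where $c_\lambda$ is given by \eqref{eq:ratio}.

Moreover, let $c^*(\lambda,T)$ be the optimal competitive ratio, over either deterministic or randomized algorithms. If $T\le\lambda+1$, then $c^*(\lambda,T)=T$. If $T\ge\lambda+2$ and $\lambda\ge25$, then
\[
\lambda+1+\frac1{\lambda+3}\ \le\ c^*(\lambda,T)\ \le\ \lambda+1+\frac1{\lambda-9}.
\]
\end{thm}

\begin{proof}
If $T\le\lambda+1$, each job can run in the first slot of its own calibration, and the cost is $|\J|\le T\cdot OPT\le c_\lambda\cdot OPT$. For $T\ge\lambda+2$, the upper bounds are Theorems~\ref{thm:short} and~\ref{thm:long}. The lower bounds are Lemma~\ref{lem:lower}.

For the running time, either lazy cover has at most $OPT\le|\J|$ marks and is computed by examining pairs of a release time and a deadline. It changes only when jobs are released. Between releases, the next time at which a calibration is started can be read off from the marks. So the algorithm can skip idle time steps, and it runs in time polynomial in the input length and in the number of calibrations it outputs. If identical calibrations are output as one time with a multiplicity, it is polynomial in the input length alone.
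\end{proof}

\section{Conclusion}\label{sec:conclusion}

For unit jobs and $T\ge\lambda+2$, the optimal competitive ratio is $\lambda+1+1/\lambda+\mathcal{O}(1/\lambda^2)$ as $\lambda\to\infty$. Up to the error term, the worst case consists of just two bursts of jobs with a common deadline, and randomization does not help.

The exact ratio for a fixed $\lambda$ and large $T$ remains open. The gap between our bounds is widest for the smallest activation times, where the calibrations in the second group are a substantial part of each batch. It would also be interesting to find the precise dependence on $\lambda$ when the jobs have different processing times.

\begin{thebibliography}{99}

\bibitem{ABCZ} E.~Angel, E.~Bampis, V.~Chau, V.~Zissimopoulos, On the complexity of minimizing the total calibration cost, in: FAW 2017. arXiv:1507.02808.

\bibitem{BKP} N.~Bansal, T.~Kimbrel, K.~Pruhs, Speed scaling to manage energy and temperature, J.~ACM 54 (1) (2007).

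\bibitem{BBLMP} M.~A.~Bender, D.~P.~Bunde, V.~J.~Leung, S.~McCauley, C.~A.~Phillips, Efficient scheduling to minimize calibrations, in: SPAA 2013, pp.~280--287.

\bibitem{CLMW} V.~Chau, M.~Li, S.~McCauley, K.~Wang, Minimizing total weighted flow time with calibrations, in: SPAA 2017.

\bibitem{CLLW} L.~Chen, M.~Li, G.~Lin, K.~Wang, Approximation of scheduling with calibrations on multiple machines (brief announcement), in: SPAA 2019.

\bibitem{CZ} Z.~Chen, J.~Zhang, Online scheduling of time-critical tasks to minimize the number of calibrations, Theoretical Computer Science (2022).

\bibitem{CKNY} M.~Chrobak, C.~Kenyon, J.~Noga, N.~E.~Young, Incremental medians via online bidding, Algorithmica 50 (2008). arXiv:cs/0504103.

\bibitem{DMPY} N.~Devanur, K.~Makarychev, D.~Panigrahi, G.~Yaroslavtsev, Online algorithms for machine minimization, arXiv:1403.0486 (2014).

\bibitem{FS} J.~T.~Fineman, B.~Sheridan, Scheduling non-unit jobs to minimize calibrations, in: SPAA 2015.

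\bibitem{MMMR} A.~M\"acker, M.~Malatyali, F.~Meyer auf der Heide, S.~Riechers, Cost-efficient scheduling on machines from the cloud, arXiv:1609.01184 (2016).

\bibitem{Saha} B.~Saha, Renting a cloud, in: FSTTCS 2013.

\bibitem{SYZ} E.~Sun, Z.~Yang, Y.~Zhang, Improved algorithms for online rent minimization problem under unit-size jobs, in: ESA 2023, LIPIcs 274, pp.~97:1--97:14. arXiv:2306.17241.

\end{thebibliography}

\end{document}
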